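# THE ORDER OF SPLINE APPROXIMATIONS FOR OPTIMAL CONTROL WITH ANALYTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal control problem with analytic convex control constraints is approximated using feasible splines of order $r$, with $\sigma$ continuity conditions at each knot. Assume Slater's condition, quadratic growth, and a piecewise analytic optimal control with nondegenerate multipliers. A rational index $\mu\in[0,1]$ is defined by linear algebra over the field of rational functions. If $\mu>0$, the cost converges on uniform meshes with order at most $\min\{2r/(1+\mu),\ \sigma+(r-\sigma)/\mu\}$, up to an additive constant independent of $r$ and $\sigma$. For general analytic data this order is attained, up to such a constant, away from finitely many points, but it can fail globally. It is attained globally, up to $o(r)$, if the constraint normals come from nonsingular linear differential systems with rational coefficients and the splines may break at junctions. In that case, if also $\mu<1$ and $\sigma\le r/(1+\mu)$, the computed controls converge with order $r/(1+\mu)+o(r)$.

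## 1. Introduction

An optimal control is often computed by minimizing over a finite-dimensional family of feasible controls. Craven [2] studied this method for step-functions, with the control confined to a convex set that varies smoothly with time. He asked how much would be gained by splines of higher order.

Without constraints, splines of order $r$ (degree less than $r$) give order $r$ for the control and $2r$ for the cost; see [11]. An active constraint adds a first-order term to the cost error, and Falk's argument [3] then guarantees only the orders $r/2$ and $r$. The high-order results in [6] and [7] do not meet this difficulty: the former imposes the constraint only at collocation points, and in the latter the multiplier is zero. What decides where a given problem lies between these limits?

Take, for instance, the minimization of $-\int_0^1\xi(t)\cdot u(t)\,dt$ over controls with values in the unit disc, for the three choices
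$$\xi=(1-t^2,\,2t),\qquad \xi=(\cos t,\,\sin t),\qquad \xi=(1,\,t).$$
Each optimal control $\xi/|\xi|$ moves analytically along the same circle, with a positive multiplier and quadratic growth. Yet, with discontinuous splines, the costs converge with orders $2r$, $4r/3$ and $r$ respectively, up to $o(r)$. The first control is rational, the second transcendental, and the third algebraic but irrational.

The general rule is expressed by an index $\mu\in[0,1]$, which equals $0$, $1/2$ and $1$ in these examples. It is defined for any number of controls and active constraints, and no genericity is assumed. For $\mu>0$, and splines whose derivatives of order less than $\sigma$ are continuous, put
$$N(r,\sigma):=\min\Big\{\frac{2r}{1+\mu},\ \sigma+\frac{r-\sigma}{\mu}\Big\}.\tag{1}$$
Under the analyticity and growth hypotheses of Section 2, Theorem 1 shows that the order of the cost is at most $N+O(1)$, and that order $N-O(1)$ is attained away from finitely many points. Theorem 2 shows that the global order is $N+o(r)$ when the constraint normals are holonomic (Section 4). If also $\mu<1$ and $\sigma\le r/(1+\mu)$, it gives the order $r/(1+\mu)+o(r)$ for the control. For smoother splines, or $\mu=1$, the order of the control is only bounded here.

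The closest earlier work on the approximation problem is by Rababah [9], [10]. He showed that reparametrizing a curve in $\mathbf R^d$ raises the order of polynomial approximation to $r+\lfloor r/(2d-1)\rfloor$. A discrete minimizer has the same freedom to slide along the boundary, but must pay for the displacement. The definition of $\mu$ is modelled on the slope filtrations used in Diophantine approximation [4]. The algebraic lemmas adapt ideas from [1], [5], [8] and [12], as noted where they occur.

## 2. Approximating a control problem

Consider the problem
$$\text{Minimize } J(u)\ \text{ subject to }\ u(t)\in\Gamma(t)\quad(0\le t\le T),\tag{P}$$
where $u\in L^2([0,T],\mathbf R^m)$, with norm $\|\cdot\|$, and $\Gamma(t):=\{v:(\forall j)\ g_j(t,v)\le0\}$. For a fixed feasible $\bar u$, write $e:=u-\bar u$ and $E(u):=J(u)-J(\bar u)$. *Analytic on a closed interval* will mean real analytic on a neighbourhood of it. The following hypotheses are assumed throughout.

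**(H1)** The finitely many $g_j$ are analytic near $[0,T]\times\mathbf R^m$, and convex in $v$. The sets $\Gamma(t)$ are uniformly bounded. For each $t$, some $v$ satisfies all the inequalities strictly.

**(H2)** $J$ is continuous on the feasible set. There are $\gamma\in L^2$ and $\alpha,L,R>0$ such that, for feasible $u$ with $\|e\|\le R$,
$$E(u)\ge\alpha\|e\|^2,\qquad |E(u)-G(u)|\le L\|e\|^2,\qquad\text{where } G(u):=\langle\gamma,e\rangle .$$

**(H3)** The interval $[0,T]$ is divided into finitely many closed *arcs*, on each of which $\bar u$ is analytic. Call $g_j$ *active* on an arc if $g_j(t,\bar u(t))\equiv0$ there. Let $A(t)$ have as its rows the gradients $\nabla_vg_j(t,\bar u(t))$ of the active constraints. On each arc, $\gamma=-A^T\lambda$, where $\lambda\ge0$ is continuous, and all its components are positive at some point of the arc.

The expansion in (H2) holds for the optimal control problem of [2] when the data are $C^2$ and the feasible trajectories are uniformly bounded. Then $\gamma$ is the control gradient of the Hamiltonian. The dynamics may be nonlinear, and $J$ need not be convex.

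Divide each arc into $n$ equal cells, and let $0\le\sigma<r$. A *spline* is a polynomial of degree less than $r$ on each cell, whose derivatives of order less than $\sigma$ are continuous within each arc. No continuity is imposed at junctions between arcs. Let $u_n$ minimize $J$ over the feasible splines with $\|e\|\le R$, and put $E_n:=E(u_n)$.

The symbol $\lesssim$ denotes an inequality, valid for all sufficiently fine meshes, with a factor that is independent of the mesh but may depend on $r$ and $\sigma$. The constants $K$, $K_0$ and $K_\epsilon$ in exponents do *not* depend on $r$ or $\sigma$. The length of a cell $\omega$ is $h$, and $[f]_\omega$ is the mean of $|f|$ over $\omega$.

**LEMMA 1.** (i) *If $u$ is feasible and $\|e\|\le R$, then $Ae\le0$ componentwise, and*
$$\|e\|^2+\int\lambda\cdot(-Ae)\ \lesssim\ E(u)\ \lesssim\ \|e\|^2+\int|Ae| .$$
(ii) *If $p$ is a uniformly bounded spline on an interval, with all $g_j(t,p(t))\le\eta$ there for some $\eta\ge0$, then some spline $q$, feasible on that interval, satisfies $|q-p|\lesssim\eta$.*

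PROOF. For an active constraint, convexity gives $A_je\le g_j(t,u)\le0$. Since $G(u)=\int\lambda\cdot(-Ae)$, part (i) follows from (H2).

By (H1) and a partition of unity, there are a continuous $v(\cdot)$ and $\kappa>0$ with all $g_j(t,v(t))\le-2\kappa$. On a fine mesh, a spline $v_h$ near $v$ satisfies $g_j(t,v_h(t))\le-\kappa$. Take $q:=(\kappa p+\eta v_h)/(\kappa+\eta)$. ∎

REMARKS. Standard spline approximation gives $p$ with $|p-\bar u|\lesssim n^{-r}$, and by (ii) this $p$ may be taken feasible. Hence $u_n$ exists for large $n$, and
$$\|u_n-\bar u\|^2\lesssim E_n\lesssim n^{-r}.\tag{2}$$
In particular, $u_n$ is a local minimizer of the spline problem.

When $\sigma=0$, arbitrary partitions of $[0,T]$ whose widths tend to zero may also be used. The cell averages of $\bar u$ violate the constraints by $O(h)$, so the minimizers again exist and converge to $\bar u$.

**LEMMA 2.** *Fix integers $i,M\ge0$. Let $u$ be a feasible polynomial of degree less than $r$ on a cell $\omega$ within an arc. Then, for $f=e$ and for $f=Ae$,*
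$$\sup_\omega|f^{(i)}|\lesssim h^{-i}[f]_\omega+h^M .$$

PROOF. Since $u$ is bounded on $\omega$, every derivative of $f$ of fixed order is $O(h^{1-r})$. So $f$ differs from its Taylor polynomial of a sufficiently high fixed degree by $O(h^{M+i})$ in $C^i(\omega)$. Apply the inverse inequality for polynomials to this Taylor polynomial. ∎

## 3. The index

Fix an arc $I$. Let $\mathbf F$ be the field of quotients of functions analytic on $I$; it contains the rational functions $\mathbf R(t)$.

For a subspace $V\subset\mathbf R(t)^k$, the module $V\cap\mathbf R[t]^k$ is a direct summand of $\mathbf R[t]^k$, since the quotient is torsion-free. A *basis matrix* $B$ of $V$ has as its columns a basis of this module. It has a polynomial left inverse, and it can be extended to a basis matrix of any larger subspace. For a matrix $S$ over $\mathbf F$ with $k$ columns, put
$$\operatorname{rk}_SV:=\operatorname{rank}_{\mathbf F}(SB).$$
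The subscript is omitted when $S=A$.

Say that $V\subset\mathbf R(t)^m$ *carries* $\bar u$ if $\bar u=P_0+B\varphi$, with $P_0$ polynomial and $\varphi$ analytic on $I$. Equivalently, $C(\bar u-P_0)=0$, where $C$ is a polynomial matrix with kernel $V$. Call $V$ *$\theta$-optimal* if it maximizes $\theta\dim V-\operatorname{rk}V$ over all subspaces of $\mathbf R(t)^m$.

**DEFINITION.** The index $\mu_I$ is the least $\theta\in[0,1]$ for which some $\theta$-optimal subspace carries $\bar u$. The index of (P) is $\mu:=\max_I\mu_I$.

The whole space is $1$-optimal and carries $\bar u$. Only finitely many pairs $(\dim V,\operatorname{rk}V)$ occur, and each is optimal on a closed, possibly empty, interval of $\theta$. So $\mu_I$ exists, and is a fraction with denominator at most $m$.

To study polynomial approximation at a variable point $s$, regard the elements of $\mathbf F$ as functions of $s$, and put $z:=t-s$. Then $\mathbf F[t]\subset\mathbf F[[z]]$. Taylor expansion,
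$$f\mapsto\hat f:=\sum_i f^{(i)}(s)z^i/i!,$$
is a ring homomorphism from $\mathbf F$ into $\mathbf F[[z]]$. It takes nonzero functions to units, and a real polynomial $\pi$ to $\pi(t)$. Let $\partial$ denote differentiation in $s$ with $t$ fixed. Then $\partial z=-1$ and $\partial\hat f=0$. Degrees will always be degrees in $t$.

The elements of $\mathbf F(t)$ annihilated by $\partial$ are exactly those of $\mathbf R(t)$. Indeed, let $p/q$ be in lowest terms, with $q$ monic and $q\,\partial p=p\,\partial q$. Then $q$ divides $\partial q$, which has lower degree. Hence $\partial q=\partial p=0$.

**LEMMA 3.** *Let $S$ be a matrix over $\mathbf F$ with $k$ columns, and let $\theta\ge0$. Let $V\subset\mathbf R(t)^k$ be the kernel of a polynomial matrix $C$. Assume that*
$$\operatorname{rk}_SW-\operatorname{rk}_SV\ge\theta(\dim W-\dim V)\quad\text{for every subspace } W\supset V.$$
*If $x\in\mathbf F[t]^k$, $\hat Sx\equiv0\pmod{z^\ell}$ and $Cx\ne0$, then $\deg x\ge\theta(\ell-k)-\deg C$.*

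PROOF. We may assume $\ell>k$. Take $w\ge1$ maximal such that the columns of $X:=(x,\partial x,\dots,\partial^{w-1}x)$ are independent modulo $V$ over $\mathbf F(t)$. Together with $V$, they span a $\partial$-invariant subspace of $\mathbf F(t)^k$.

Consider the reduced echelon basis of this subspace. The derivative of a basis vector lies in the subspace, and vanishes in every pivot position, so it is zero. This basis therefore lies in $\mathbf R(t)^k$. It spans there a subspace $W\supset V$ of dimension $\dim V+w$.

Extend a basis matrix $B$ of $V$ to a basis matrix $(B,B')$ of $W$. Then $X=BY+B'Y'$, where $Y$ and $Y'$ have entries in $\mathbf F[t]$, and $Y'$ is $w\times w$. Since $CX=CB'Y'$ has rank $w$, the polynomial $\Delta:=\det Y'$ divides a nonzero maximal minor of $CX$. Hence
$$\Delta\neq0,\qquad\deg\Delta\le w(\deg x+\deg C).$$

Put $j:=\operatorname{rk}_SW-\operatorname{rk}_SV\ge\theta w$. There is a matrix $Q$ over $\mathbf F$, with $j$ rows, such that $QSB=0$ and $QSB'$ has rank $j$. Complete $QSB'$ to an invertible matrix $U$. The first $j$ rows of $\hat UY'$ form the matrix $\hat Q\hat SX$. This is divisible by $z^{\ell-k}$, since $\hat S\partial^ix=\partial^i(\hat Sx)$. As $\det\hat U$ is a unit, $z^{j(\ell-k)}$ divides $\Delta$. Thus $\theta w(\ell-k)\le w(\deg x+\deg C)$. ∎

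REMARK. Showing by differentiation that a moving subspace is constant is the device used in the Grauert–Mülich theorem [5].

## 4. Holonomic functions

For given degrees, Lemma 3 gives information at all but finitely many points $s$. A global error bound needs an estimate at every point.

Call a space of functions on $I$ *full* if it has the form $\{q\cdot y:\ y'=My\}$, where the vector $q$ and the matrix $M$ are rational, without poles on $I$. Call a function *holonomic on $I$* if it belongs to a full space. Polynomials, exponentials and trigonometric polynomials are examples. The sum of two full spaces is full, and so is the span of their products, as is seen from the direct sum and tensor product of the systems.

If a full space $\mathcal U$ has dimension $D$, then there are $c_{il}\in\mathbf R(t)$ such that
$$v^{(i)}=\sum_{l<D}c_{il}\,v^{(l)}\qquad(v\in\mathcal U,\ i\ge0).\tag{3}$$
To see this, write $(q\cdot y)^{(i)}=q_i\cdot y$ with $q_i$ rational, and let $Y$ be a fundamental matrix. By the Wronskian criterion, the rows $q_i^TY$ have rank $D$ over $\mathbf F$, and the first $D$ are independent. The same then holds for the $q_i$, and so it holds over $\mathbf R(t)$.

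The next lemma is an estimate of Roth–Schmidt type, of the kind proved in [1] and [8]. The proof uses Wronskians of product spaces, following those papers and [12]. It is given in full because a matrix version, uniform in $s$, is needed.

**LEMMA 4.** *Let $S$ have $k$ columns, with entries holonomic on $I$. Let $0\le\theta\le1$, and assume $\operatorname{rk}_SW\ge\theta\dim W$ for every $W\subset\mathbf R(t)^k$. For each $\epsilon>0$ there is $K_\epsilon$ such that, whenever $s\in I$, $0\ne x\in\mathbf R[t]^k$ and $Sx=O((t-s)^\ell)$,*
$$\deg x\ge(\theta-\epsilon)\ell-K_\epsilon .$$

PROOF. Assume $\epsilon<1$. We prove the following statement by induction on $w$.

*For each $H$ there is $K(w,H)$ with this property. If $B$ is any $k\times w$ polynomial matrix of rank $w$ and degree at most $H$, if $0\ne y\in\mathbf R[t]^w$, and if $SBy=O((t-s)^\ell)$ for some $s\in I$, then $\deg y\ge(\theta-\epsilon)\ell-K(w,H)$.*

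The lemma is the case where $B$ is the identity.

Choose a full space containing $1$, $t$ and the entries of $S$. Let $\mathcal V_j$ be the span of the products of $j$ of its elements. These spaces are full and increasing, and their dimensions $D_j$ grow at most polynomially. So we can fix $j$ with $D_j\ge(1-\epsilon)D_{j+H+1}$. Put $\mathcal U:=\mathcal V_{j+H+1}$, with basis $v_1,\dots,v_D$. The entries of $SB$ lie in $\mathcal V_{H+1}$.

*Case 1: the $wD$ functions $v_\beta y_i$ are linearly dependent over $\mathbf R$.* Then $\sum f_iy_i=0$, with $f_i\in\mathcal U$ not all zero. Expand the $f_i$ in a fixed $\mathbf R(t)$-basis of the span of $\mathcal U$, and clear denominators. This gives a nontrivial polynomial relation $\sum\pi_iy_i=0$, with $\deg\pi_i\le H'$, where $H'$ depends only on $\mathcal U$. This case cannot occur for $w=1$.

Renumber so that $\pi_w\neq0$. Then $y^\circ:=(y_1,\dots,y_{w-1})\ne0$, and $\pi_wBy=B^\circ y^\circ$, where $B^\circ$ has columns $\pi_wB_i-\pi_iB_w$. The matrix $B^\circ$ has rank $w-1$ and degree at most $H+H'$. The induction hypothesis applies, and $\deg y\ge\deg y^\circ$.

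*Case 2: these functions are independent.* Their Wronskian $\mathcal W$ is then not identically zero. By (3) and Leibniz's rule,
$$(v_\beta y_i)^{(\nu)}=\sum_{l<D}(L_{\nu l}y_i)\,v_\beta^{(l)}\qquad(0\le\nu<wD),$$
where the $L_{\nu l}$ are fixed differential operators with rational coefficients. Consequently
$$\mathcal W=\pm\det(L_{\nu l}y_i)\cdot\mathcal W(v_1,\dots,v_D)^w .$$
The determinant is a polynomial of degree at most $wD\deg y+O(1)$, divided by a fixed polynomial. The last factor is a fixed nonzero analytic function. So the order of the zero of $\mathcal W$ at $s$ is at most $wD\deg y+O(1)$, uniformly in $s$, $B$ and $y$.

Choose $\rho\ge\theta w$ rows $F_1,\dots,F_\rho$ of $SB$ that are independent over $\mathbf F$. The map $(f_l)\mapsto\sum f_lF_ly$ takes $\mathcal V_j^\rho$ into the span of the $v_\beta y_i$. It is injective: if the image vanishes, the assumption of Case 2 gives $\sum f_lF_l=0$, so all $f_l=0$.

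Every function in the image vanishes to order at least $\ell$ at $s$. A constant change of basis now shows that $\mathcal W$ vanishes there to order at least $\rho D_j(\ell-wD)$. Comparing the two bounds gives $\deg y\ge\theta(1-\epsilon)\ell-O(1)$, which completes the induction. ∎

The corresponding hypothesis on (P), assumed only where stated, is:

**(H4)** On each arc, $A$ has the same row space over $\mathbf F$ as some matrix with entries holonomic on that arc.

## 5. Limits to approximation

By Lemma 1, a good spline must make both $e$ and $Ae$ small. Part (i) of the next lemma limits what can be done on one cell. Part (ii) gives a further limit, caused by continuity between cells.

**LEMMA 5.** *Let $\mu_I>0$. There is $K_0$ such that the following hold on each closed interval $I_0\subset I$ of positive length avoiding a finite set. This set depends on the integers $r,\sigma,a,b$.*

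(i) *If $a,b\ge1$ and $a+\mu_I(b-a)\ge r+K_0$, then every feasible polynomial of degree less than $r$ on a cell $\omega\subset I_0$ satisfies*
$$1\lesssim h^{1-a}[e]_\omega+h^{1-b}[Ae]_\omega .$$

(ii) *If $\sigma+\mu_I(b-\sigma)\ge r+K_0$, then every feasible spline on the uniform mesh satisfies*
$$1\lesssim\int_{I_0}|e|+h^{-b}\int_{I_0}|Ae| .$$

PROOF. Some subspace $V$ is $\theta$-optimal for a sequence of values $\theta$ increasing strictly to $\mu_I$. It is then $\mu_I$-optimal, but does not carry $\bar u$. Let $C$ be a polynomial matrix with kernel $V$, and put $K_0:=m+\deg C+1$. By Lemma 3, for $x\in\mathbf F[t]^m$,
$$\hat Ax\equiv0\pmod{z^\ell}\ \text{ and }\ \deg x\le\mu_I\ell-K_0\quad\Longrightarrow\quad Cx=0.\tag{4}$$

(i) We first show that no $P\in\mathbf F[t]^m$ of degree less than $r$ satisfies
$$P-\hat{\bar u}\equiv0\pmod{z^a},\qquad \hat A(P-\hat{\bar u})\equiv0\pmod{z^b}.\tag{5}$$
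Suppose that $P$ does. Applying $\partial$ gives $\partial P=z^{a-1}x$, with $\deg x\le r-a$. If $a>r$, then $x=0$. Otherwise $b>a$ and $\hat Ax\equiv0\pmod{z^{b-a}}$, so (4) applies. In both cases $\partial(CP)=0$.

Hence $CP=CP_0$, where $P_0\in\mathbf R[t]^m$ is the value of $P$ at any $s$ which is not a pole of its coefficients. Setting $t=s$ gives $C(\bar u-P_0)=0$. Thus $V$ carries $\bar u$, a contradiction.

So (5) is an inconsistent finite linear system over $\mathbf F$. Some linear combination of its equations therefore yields an identity
$$1=\sum_{i<a}\alpha_i(s)\cdot e^{(i)}(s)+\sum_{i<b}\beta_i(s)\cdot(Ae)^{(i)}(s),$$
with $\alpha_i,\beta_i$ over $\mathbf F$, valid for $e=u-\bar u$ and every real polynomial $u$ of degree less than $r$. Exclude the poles of the coefficients, take $s\in\omega$, and apply Lemma 2.

(ii) Restrict to $\deg x<r-\sigma$. By (4), the $\mathbf F$-linear map $x\mapsto Cz^\sigma x$ vanishes on the kernel of $x\mapsto\hat Az^\sigma x\bmod z^b$, and so factors through that map. Exclude the poles of the factor.

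Let $p_k$ be the polynomial pieces of the spline. The difference $d_k:=p_k-p_{k-1}$ is divisible by $(t-t_k)^\sigma$, where $t_k$ is the common knot. If both adjacent cells lie in $I_0$, the factorization and Lemma 2 give
$$\sup_I|Cd_k|\lesssim\sum_{i<b}|(Ad_k)^{(i)}(t_k)|\lesssim h^{1-b}\big([Ae]_{\omega_{k-1}}+[Ae]_{\omega_k}\big)+h^2,$$
since $(Ad_k)^{(i)}(t_k)$ is the jump of $(Ae)^{(i)}$ at $t_k$.

Let $p_1$ be the first piece in $I_0$, and $I_1$ the middle half of $I_0$. Summing over $k$ gives
$$\int_{I_1}|C(\bar u-p_1)|\lesssim\int_{I_0}|e|+h^{-b}\int_{I_0}|Ae|+h .$$
Since $\bar u$ is analytic and is not carried by $V$, the restriction of $C\bar u$ to $I_1$ lies outside the finite-dimensional space $\{Cp:\deg p<r\}$. The left side is thus bounded below by a positive constant. ∎

## 6. Construction of feasible splines

**LEMMA 6.** *There is a constant $\delta>0$, independent of $r$ and $\sigma$, with the following property. Let the integers $a,b$ satisfy*
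$$\sigma<a\le b\le2a,\qquad a+\mu_I(b-a)\le r-\delta.\tag{6}$$
*Then there is a finite set $\Sigma\subset I$ such that, on each closed interval $I_0\subset I\setminus\Sigma$, some feasible spline $q$ satisfies*
$$|q-\bar u|^2+|A(q-\bar u)|\lesssim h^b.\tag{7}$$
*A feasible polynomial of degree less than $r$ satisfying (7) also exists on any single cell in $I_0$ of small length $h$.*

*The set $\Sigma$ may be taken empty if $\mu_I=0$. It may also be taken empty under (H4), if $\delta$ is replaced by $\epsilon r+K_\epsilon$, for any $\epsilon>0$ and a suitable $K_\epsilon$.*

PROOF. *Reduction.* Let $V$ be $\mu_I$-optimal and carry $\bar u$, so that $\bar u=P_0+B\varphi$. Put $k:=\dim V$. If $k=0$, then $\bar u$ is a polynomial and the result is trivial.

For each inactive constraint, $g_j(t,\bar u(t))$ has finitely many zeros on $I$. Choose a nonzero polynomial $\pi$, vanishing only at these points, with $|\pi(t)|\le\text{const}\,|g_j(t,\bar u(t))|$ for every inactive $j$. Subtracting a Hermite interpolant from $\varphi$, write
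$$\bar u=P_1+\pi B\psi,$$
with $P_1$ polynomial and $\psi$ analytic. Fix an integer $H$ exceeding the degrees of $P_1$ and $\pi B$.

*Approximation at a point.* By Cramer's rule, choose an analytic matrix $Z$ whose columns form a basis of $\ker(AB)$ over $\mathbf F$. Under (H4), its entries can be taken holonomic.

For a subspace $X\subset\mathbf R(t)^k$, put $W:=BX^\perp\subset V$. Computing the rank of the pairing between $X$ and $\ker(AB)$ gives
$$\begin{aligned}\operatorname{rk}_{Z^T}X&=(k-\operatorname{rk}V)-(\dim W-\operatorname{rk}W)\\&=\dim X-(\operatorname{rk}V-\operatorname{rk}W)\ \ge\ (1-\mu_I)\dim X.\end{aligned}\tag{8}$$
The inequality holds because $V$ is $\mu_I$-optimal.

Put $\ell:=b-a$ and $d:=r-H-a$. By (6), $\ell\le r$ and $d\ge\mu_I\ell+\delta-H$. Consider the linear map
$$(y_1,y_2)\mapsto y_1+Zy_2\bmod z^\ell,\qquad \deg y_1<d,\quad\deg y_2<\ell,\tag{9}$$
with $Z$ expanded at $s$. Every linear functional on the target has the form
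$$f\mapsto\text{the coefficient of }z^{\ell-1}\text{ in }x\cdot f,\qquad\deg x<\ell .$$
It annihilates the image of (9) exactly when $\deg x<\ell-d$ and $Z^Tx\equiv0\pmod{z^\ell}$. Here
$$\ell-d\le(1-\mu_I)\ell-(\delta-H).$$

Take $\delta:=H+m$. By (8), Lemma 3 applies to $S=Z^T$, the zero subspace and $\theta=1-\mu_I$. It shows that $x=0$, so (9) is onto over $\mathbf F$. Hence (9) is onto over $\mathbf R$ for all $s$ outside a finite set $\Sigma$.

Under (H4), with $\delta=\epsilon r+K_\epsilon$, Lemma 4 shows instead that (9) is onto for every $s\in I$. If $\mu_I=0$, then $AB=0$ and $Z$ may be the identity, so (9) is again onto for every $s$.

Wherever the matrix $M(s)$ of (9) is onto, it has the analytic right inverse $M^T(MM^T)^{-1}$. Write $\psi=\psi_0+z^a\psi_1$, where $\psi_0$ is the Taylor polynomial at $s$ of degree less than $a$. Solve $y_1+Zy_2\equiv\psi_1\pmod{z^\ell}$, and put $y:=\psi_0+z^ay_1$. Then $y(t,s)$ has degree less than $r-H$ in $t$, and is analytic in $s$ near $I_0$. Since $ABZ=0$,
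$$|y(t,s)-\psi(t)|\lesssim|t-s|^a,\qquad|A(t)B(t)(y(t,s)-\psi(t))|\lesssim|t-s|^b.\tag{10}$$

*Joining the pieces.* Choose weights $w_0,\dots,w_b$ such that
$$\sum_jw_j\,[f(j)-f(j-1)]=f'(0)$$
for all polynomials $f$ of degree at most $b+1$. This is possible because the difference of $f$ has degree at most $b$, and determines $f'(0)$. Taking $f$ linear shows that $\sum w_j=1$.

On the cell $[t_i,t_{i+1}]$, put $Y_i(t):=\sum_jw_j\,y(t,t_i+jh)$. By (10), $Y_i-\psi=O(h^a)$ and $AB(Y_i-\psi)=O(h^b)$ there. Taylor's formula in $s$ gives, for the coefficients of these polynomials,
$$Y_i-Y_{i-1}=h\,\partial_sy(\cdot,t_i)+O(h^{b+2}).$$
Now $\partial_sy(\cdot,s)$ is divisible by $(t-s)^{a-1}$, and $\sigma\le a-1$. So the jump $c_{il}$ of the $l$th derivative at $t_i$ is $O(h^{b+2})$ for $l<\sigma$.

Subtract $\sum_i\sum_{l<\sigma}c_{il}(t-t_i)_+^l/l!$, which is uniformly $O(h^{b+1})$. The result $Y$ has the required continuity, and satisfies the same two estimates. For a single cell, take simply $Y:=y(\cdot,s)$ with $s$ in the cell.

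*Feasibility.* The spline $p:=P_1+\pi BY$ satisfies $|p-\bar u|\lesssim|\pi|h^a$ and $|A(p-\bar u)|\lesssim h^b$. By the choice of $\pi$, the inactive constraints hold for small $h$. The active constraints are violated by at most $O(h^b+h^{2a})=O(h^b)$. Lemma 1(ii) now gives (7). ∎

REMARK. If $\mu=0$, take $a=r-\delta$ and $b=2a$ on every arc. Then $E_n\lesssim n^{-2(r-\delta)}$ whenever $\sigma<r-\delta$. So the constraints then reduce the order only by a bounded amount.

## 7. Convergence rate

**THEOREM 1.** *Assume (H1)–(H3) and $\mu>0$, and define $N=N(r,\sigma)$ by (1). There is a constant $K$ such that the following hold for all $0\le\sigma<r$.*

(a) *On the uniform meshes, $E_n\gtrsim n^{-N-K}$.*

(b) *There is a finite set $\Sigma$, depending on $r$ and $\sigma$, with this property. On each closed interval $I_0\subset[0,T]\setminus\Sigma$ there are feasible splines $q_n$ such that the control equal to $q_n$ on $I_0$, and to $\bar u$ elsewhere, has $E\lesssim n^{-N+K}$.*

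(c) *Let $\sigma=0$, and use arbitrary partitions into $n$ cells, with widths tending to zero. Then $E_n\gtrsim n^{-2r/(1+\mu)-K}$. If $\mu<1$, then also $\|u_n-\bar u\|\gtrsim n^{-r/(1+\mu)-K}$.*

PROOF. For (a) and (c), take an arc of index $\mu$. Choose in it a closed interval $I_0$ on which all components of $\lambda$ are positive, avoiding the finite sets in the lemmas used below. Lemma 1 gives, for $e=u_n-\bar u$,
$$\|e\|^2+\int_{I_0}|Ae|\lesssim E_n.\tag{11}$$
At most $n$ cells lie in $I_0$, and on a fine mesh they cover at least half of it. By convexity,
$$\sum_{\omega\subset I_0}h^{l+1}\gtrsim n^{-l}\qquad(l\ge0).\tag{12}$$

*Lower bounds for the cost.* Apply Lemma 5(i) with $a=\lceil(r+K_0)/(1+\mu)\rceil$ and $b=2a$. Each cell in $I_0$ satisfies $\int_\omega(|e|^2+|Ae|)\gtrsim h^{2a+1}$. By (11) and (12), $E_n\gtrsim n^{-2a}$. This proves the first assertion of (c), and also holds for every $\sigma$ on the uniform meshes.

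Next apply Lemma 5(ii) with $b=\sigma+\lceil(r-\sigma+K_0)/\mu\rceil$. Since $\|e\|\to0$, it gives $E_n\gtrsim n^{-b}$. The two bounds together prove (a).

*Lower bound for the control.* Let $\sigma=0$ and $\mu<1$. Put $a:=\lfloor(r-\delta)/(1+\mu)\rfloor$, with $\delta$ from Lemma 6. If $a<1$, then $r$ is bounded, and the assertion follows from Lemma 5(i) with $b=1$, together with (12).

Otherwise put $b:=2a$, and let $a'$ be the least integer with $a'+\mu(b-a')\ge r+K_0$. Then
$$a<a'\le a+(K_0+\delta+3)/(1-\mu).$$
Call a cell in $I_0$ *close* if $[e]_\omega\le h^{a'}$. By Lemma 5(i), applied to $(a',b)$, a close cell contributes at least a constant times $h^b$ to $G(u_n)$.

On every close cell, replace $u_n$ by the polynomial of Lemma 6. The new contributions of that cell to $G$ and to the squared error are $O(h^{b+1})$. The resulting spline $q$ is feasible, and lies within $R$ of $\bar u$. By minimality and (H2), for some $c>0$,
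$$0\le J(q)-J(u_n)\le-c\sum_{\text{close}}h^b+2L\|e\|^2 .$$
Every other cell in $I_0$ has $\int_\omega|e|^2\ge h^{2a'+1}$. Since $b\le2a'+1$, it follows that
$$\|e\|^2\gtrsim\sum_{\omega\subset I_0}h^{2a'+1}\gtrsim n^{-2a'}.$$
This completes (c).

*Attainment.* Put $r_1:=r-\delta-1$. If $\sigma\ge r_1$, then $N\le r+(\delta+1)/\mu$, and the approximation used for (2) suffices. Otherwise put
$$a_1:=\max\{\sigma,\ r_1/(1+\mu)\},\qquad a:=\lfloor a_1\rfloor+1,\qquad b:=a+\lfloor(r_1-a_1)/\mu\rfloor .$$
Since $0\le(r_1-a_1)/\mu\le a_1$, these integers satisfy (6) on every arc. Also
$$b\ge N(r_1,\sigma)-1\ge N-2(\delta+1)/\mu-1.\tag{13}$$
Let $\Sigma$ consist of the junctions and the finite sets from Lemma 6. Then (b) follows from (7) and Lemma 1(i). ∎

**THEOREM 2.** *Assume (H1)–(H4) and $\mu>0$. For each $\epsilon>0$ there is $K_\epsilon$ such that, on the uniform meshes and for all $0\le\sigma<r$,*
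$$n^{-N-K}\lesssim E_n\lesssim n^{-N+\epsilon r+K_\epsilon},\qquad\|u_n-\bar u\|\lesssim n^{-N/2+\epsilon r+K_\epsilon}.$$
*If $\mu<1$, and $a_*:=\max\{\sigma,\ r/(1+\mu)\}$, then also*
$$\|u_n-\bar u\|\gtrsim n^{-a_*-\epsilon r-K_\epsilon}.$$
*Thus the cost has order $N+o(r)$, uniformly in $\sigma$. If $\mu<1$ and $\sigma\le r/(1+\mu)$, the control has order $r/(1+\mu)+o(r)$.*

PROOF. The lower bound for $E_n$ is Theorem 1(a). Repeat the last step of its proof with $\delta=\epsilon r+K_\epsilon$. Lemma 6 now applies on each whole arc. Hence $E_n\lesssim n^{-b}$ for a positive integer $b\ge N-2(\delta+1)/\mu-1$. This follows from (13) if $\sigma<r_1$, and from (2), with $b=r$, otherwise. Quadratic growth gives the upper bound for the control.

Now let $\mu<1$, and let $a$ be the least positive integer with $a+\mu(b-a)\ge r+K_0$. Multiply the inequality in Lemma 5(i) by $h$, and sum over the cells in $I_0$. With (11), this gives
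$$1\lesssim n^{a-1}\|e\|+n^{b-1}E_n .$$
The last term is $O(1/n)$, so $\|e\|\gtrsim n^{1-a}$. From (1), $\mu N=r-(1-\mu)a_*$. Therefore
$$a-1\le a_*+\frac{K_0+2(\delta+1)+1}{1-\mu}.$$
Rescaling $\epsilon$ gives the stated bounds. ∎

REMARKS. Theorem 2 is false without (H4). On $[0,1/2]$, let
$$\phi(t):=\sum_{k\ge1}t^{k!},\qquad A:=(1,\phi),\qquad\bar u:=(\exp t,\,0).$$
Minimize $\int(|u-\bar u|^2-A(u-\bar u))$ subject to $A(u-\bar u)\le0$ and $|u|^2\le9$. Then (H1)–(H3) hold. Since $\phi$ is not rational, every nonzero subspace has $\operatorname{rk}V=1$. Hence $\mu=1/2$, and $N(r,0)=4r/3$.

Take $r=4\cdot k!$ with $k\ge5$. On the first cell, $Ae$ equals a polynomial of degree less than $5\cdot k!$, minus $\exp t$, plus $O(h^{(k+1)!})$. Hence $\int_0^h|Ae|\gtrsim h^{5\cdot k!+1}$, and so $E_n\gtrsim n^{-5r/4-1}$. A single point, at which the normal is exceptionally well approximated by polynomials, lowers the global order.

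Every fraction $c/m$ in $(0,1]$ occurs as an index under (H4). Use the same construction, with a nonpolynomial $\bar u$, a sufficiently large ball, and a $c\times m$ matrix of full row rank on the interval. Take its entries to be nonzero multiples of exponentials with rationally independent exponents. They are algebraically independent over $\mathbf R(t)$, so $\operatorname{rk}V=\min\{c,\dim V\}$, and $\mu=c/m$.

## 8. Linear systems

Consider the minimization of $c\cdot x(T)$, subject to
$$\dot x=M(t)x+D(t)u,\qquad x(0)=x_0,\qquad|u(t)|\le1,$$
where $M$ and $D$ are rational, without poles on $[0,T]$. Let $\dot p=-M^Tp$ and $p(T)=c$. Up to a constant, the objective is $-\int\xi\cdot u$, where $\xi:=-D^Tp$ is holonomic. For such problems the index has a simple formula.

**THEOREM 3.** *Let $J(u)=-\int_0^T\xi\cdot u$, and let $\Gamma$ be the Euclidean unit ball. Assume that $\xi$ is holonomic and nowhere zero on $[0,T]$. Let $d$ be the dimension over $\mathbf R(t)$ of the span of its components. Then (H1)–(H4) hold at $\bar u=\xi/|\xi|$. The index is $0$ if $\bar u$ is rational, and $1/d$ otherwise.*

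*In the latter case, on uniform meshes, the cost has order*
$$\min\Big\{\frac{2dr}{d+1},\ \sigma+d(r-\sigma)\Big\}+o(r).$$
*If also $d\ge2$ and $\sigma\le dr/(d+1)$, the control has order $dr/(d+1)+o(r)$.*

PROOF. Take $g=|v|^2-1$, so that $A=2\bar u^T$ and $\lambda=|\xi|/2$. For feasible $u$,
$$E(u)=\int|\xi|(1-\bar u\cdot u)\ge\tfrac12\int|\xi|\,|u-\bar u|^2 .$$
The row space of $A$ is that of $\xi^T$. Thus the hypotheses hold.

The subspace $V_0:=\{v\in\mathbf R(t)^m:\xi\cdot v=0\}$ has dimension $m-d$, and $\operatorname{rk}V_0=0$. Every subspace not contained in $V_0$ has $\operatorname{rk}V=1$. So for $\theta<1/d$, the subspace $V_0$ is $\theta$-optimal and contains every $\theta$-optimal subspace. At $\theta=1/d$ the whole space is optimal. Hence $\mu=0$ if $V_0$ carries $\bar u$, and $\mu=1/d$ otherwise.

If $V_0$ carries $\bar u$, then $\bar u=P_0+B\varphi$ and $B^T\bar u=0$. So $\varphi=-(B^TB)^{-1}B^TP_0$, and $\bar u$ is rational.

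Conversely, let $\bar u=y/q$, where $y$ has coprime polynomial components and $q\in\mathbf R(t)$. Since $q^2=y\cdot y$, the function $q$ is a polynomial. Bézout's identity gives a polynomial vector $P_0$ with $y\cdot P_0=q$. Then $y\cdot(\bar u-P_0)=0$, so $V_0$ carries $\bar u$. The orders follow from Theorem 2. ∎

REMARK. Together with the remark after Lemma 6, this proves the assertions about the three examples in Section 1. For the second example, the cost has order $\min\{4r/3,\ 2r-\sigma\}+o(r)$. To leading order, about two thirds of the possible continuity conditions can be imposed without loss, and each further one lowers the order by one.
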